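\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\real}{\mathbb{R}}
\newcommand{\nc}[1]{\mathsf{NecCom}\langle #1\rangle}
\newcommand{\adv}{\operatorname{adv}}
\newcommand{\opt}{\operatorname{OPT}}
\newcommand{\z}{\mathbf{z}}

\title{Necessary Committees in Partial Spatial Voting:\\ A Dichotomy for Concave Thiele Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In partial spatial approval voting, candidates are points in $\real^d$, and each voter approves the candidates within a personal radius of an ideal point that is only known to lie in a box. A committee is necessary if it wins wherever the voters are. Imber et al.\ showed that for $d\le 2$, necessary committees can be recognized in polynomial time when the committee size $k$ is fixed. We classify the problem when $k$ is part of the input, for every concave Thiele rule and every fixed dimension. On the line, where all these rules are tractable under complete information, the problem is in P for approval voting and for the Chamberlin--Courant rule, and it is coNP-complete for all the others. In two or more dimensions, it is coNP-complete for all of them except approval voting. Under the Exponential Time Hypothesis, none of the hard cases can be solved in time $f(k)N^{o(k/\log k)}$ on inputs of length $N$. The bound improves to $f(k)N^{o(k)}$ if $d\ge2$ or if all weights of the rule are positive. Thus, for proportional approval voting, the exponent of exhaustive search is optimal up to a constant factor already on the line.
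\end{abstract}

\section{Introduction}

Imber, Israel, Brill, Shachnai and Kimelfeld~\cite{IIBSK} introduced \emph{partial spatial voting}. Candidates have known positions on $d$ issues, while for each voter and issue we only know an interval that contains her position. In the approval version of the model, a voter approves the candidates within a given radius of her position. Deciding whether a candidate wins for \emph{some} placement of the voters is then NP-complete already for $d=1$. In contrast, for $d\le2$ one can decide in polynomial time whether a candidate wins for \emph{every} placement.

Imber et al.\ extend this positive result to committees~\cite[Section~6.1]{IIBSK}. For $d\le 2$ and fixed committee size $k$, one can recognize a \emph{necessary committee}, that is, a committee that wins for every placement. The method applies to all Thiele rules, including approval voting (AV), proportional approval voting (PAV) and the Chamberlin--Courant rule (CC). It compares the given committee with each of the $\binom mk$ committees that can be formed from the $m$ candidates.

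There is good reason to expect a better algorithm on the line. In one dimension every ballot is an interval of candidates, and on such profiles every concave Thiele rule can be computed in polynomial time for unbounded $k$~\cite{Peters}. So it is easy to find the strongest rival committee for a given placement, and it is easy to find the best placement for a given rival. This leads to three questions.
(1)~For which rules can necessary committees on the line be recognized efficiently when $k$ is part of the input?
(2)~Which of these rules stay tractable in higher dimensions?
(3)~For the other rules, how much can exhaustive search be improved?

Table~\ref{tab:results} gives our answers for concave Thiele rules. Unless $\mathrm{P}=\mathrm{NP}$, exactly two of them are tractable on the line: AV and CC, the two extremes of the class. Even a proper convex combination of these two is hard. In the plane, only AV remains. For PAV on the line, the exponent of any algorithm must grow linearly with $k$, assuming the Exponential Time Hypothesis (ETH).

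\begin{table}[t]
\centering
\small
\begin{tabular}{lll}
\toprule
Concave Thiele rule & $d=1$ & fixed $d\ge2$\\
\midrule
AV & P [Thm.~\ref{thm:av}] & P [Thm.~\ref{thm:av}]\\
CC & P [Thm.~\ref{thm:cc}] & coNP-c, $o(k)$ [Thm.~\ref{thm:plane}]\\
other, all weights positive (e.g., PAV) & coNP-c, $o(k)$ [Thm.~\ref{thm:line}] & coNP-c, $o(k)$ [Thm.~\ref{thm:plane}]\\
other, some weight zero & coNP-c, $o(k/\log k)$ [Thm.~\ref{thm:line}] & coNP-c, $o(k)$ [Thm.~\ref{thm:plane}]\\
\bottomrule
\end{tabular}
\caption{\label{tab:results}Recognizing necessary committees when $k$ is part of the input. An entry $o(\cdot)$ means that ETH excludes running time $f(k)N^{o(\cdot)}$. Exhaustive search takes time $m^kN^{O(1)}$.}
\end{table}

Our reductions share one device. Under any concave Thiele rule other than AV, voters with known positions can force a rival committee to make many exchanges at once or none at all. Voters with unknown positions then check constraints between these exchanges. On the line, such checks use the value of a second representative, which is zero only under CC.

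\paragraph{Related work.}
Possible and necessary winners go back to Konczak and Lang~\cite{KL}. Imber, Israel, Brill and Kimelfeld~\cite{IIBK} studied possible and necessary committees for non-spatial incomplete ballots, and the algorithm for fixed $k$ uses their technique. Maximizing a score difference voter by voter also underlies the algorithm of Xia and Conitzer~\cite{XC} and the pairwise max regret of Lu and Boutilier~\cite{LB}. Later work on partial spatial voting by Shachnai, Shavitt and Wiese~\cite{SSW} concerns single possible winners. Springham et al.~\cite{SEKP} select committees by querying voters with spatial preferences. We know of no earlier lower bound for necessary committees on the line.

Under complete information, Elkind and Lackner~\cite{EL} studied interval domains of approval ballots. Peters~\cite{Peters} solved concave Thiele rules on candidate intervals by linear programming, and Avramidis et al.~\cite{ALSV} recently treated more general interval domains. In the plane, Godziszewski et al.~\cite{GBSF} showed that rules such as PAV and CC are NP-hard to compute even with known positions. Intractability for $d\ge2$ is therefore to be expected, and our main addition there is the tight order of the exponent.

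We use three standard ideas: splitting a dynamic program at a highest point, encoding pairs by differences in a Sidon set~\cite{ET}, and expressing an equality by two opposite inequalities.

\section{Preliminaries}

\subsection{Partial Spatial Approval Profiles}

Let $C$ be a set of $m$ \emph{candidates}, which we identify with distinct points of $\real^d$. A \emph{profile} is a list of $n$ \emph{voters}. A voter $v$ has a closed axis-parallel box $P_v\subseteq\real^d$ and a radius $\rho_v\ge0$. All numbers are rational. At position $x\in P_v$, she casts the \emph{ballot}
\[A_v(x)=\{c\in C:\|c-x\|_2\le\rho_v\}.\]
A \emph{completion} chooses a position in $P_v$ for every voter $v$. A voter is \emph{certain} if her box is a single point. For $d=1$, we call $[x-\rho_v,x+\rho_v]$ her \emph{window}. We often specify such a voter by the width of her window and the range of its left end.

\subsection{Concave Thiele Rules}

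A \emph{concave Thiele rule} is given by rational \emph{weights} $1=\delta_1\ge\delta_2\ge\dots\ge0$, where $\delta_i$ is computable in time polynomial in $i$. From now on, ``rule'' means such a rule. Let $w(t)=\delta_1+\dots+\delta_t$. A \emph{committee} is a set of $k$ candidates. A ballot $A$ gives the committee $X$ the score $w(|A\cap X|)$, and all committees with maximum total score \emph{win}.

AV has the weights $(1,1,1,\dots)$, CC has $(1,0,0,\dots)$, and PAV has $\delta_i=1/i$. An index $s\ge1$ is a \emph{drop} if $\delta_s>\delta_{s+1}$. Every rule except AV has a drop.

\subsection{Necessary Committees}

Fix a rule and a dimension $d$. The input of $\nc{d}$ consists of $C$, a profile and a set $W\subseteq C$, whose size defines $k$. The question is whether $W$ wins in every completion. We write $N$ for the length of the input.

The \emph{advantage} of a committee $X$ over $W$, for a voter and for a profile, is
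\[\adv_v(X)=\max_{x\in P_v}\bigl(w(|A_v(x)\cap X|)-w(|A_v(x)\cap W|)\bigr),\qquad \adv(X)=\sum_v\adv_v(X).\]
Positions are chosen independently. Hence \emph{$W$ is necessary if and only if $\adv(X)\le0$ for every committee $X$.}

For fixed $d$, the possible ballots of a voter can be listed in polynomial time. For $d\le2$ this is shown in~\cite{IIBSK}. In general, it holds because the realizable sign vectors of a family of rational polynomials of degree at most two in a fixed number of variables can be listed in polynomial time~\cite[Chapter~13]{BPR}. Thus $\adv(X)$ is computable in polynomial time. It follows that $\nc{d}$ is in coNP and can be solved in time $m^kN^{O(1)}$.

\subsection{Source Problems}

We reduce from \textsc{Clique} and from \textsc{Binary CSP}. An instance of the latter has variables with domain $\{1,\dots,M\}$ and $E$ constraints. Each constraint lists the allowed pairs of values for two distinct variables, and the question is whether all constraints can be satisfied. Both problems are NP-complete. Throughout, $f$ stands for an arbitrary computable function.

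\begin{theorem}[Chen et al.~\cite{CHKX}; Marx~\cite{Marx}, see also~\cite{KMPS}]\label{thm:eth}
Assume ETH. No algorithm decides in time $f(r)M^{o(r)}$ whether an $M$-vertex graph has a clique of size $r$. No algorithm solves \textsc{Binary CSP} in time $f(E)M^{o(E/\log E)}$.
\end{theorem}

\section{Tractable Rules}

The case of AV is a simple observation.

\begin{theorem}\label{thm:av}
For every fixed $d$, $\nc{d}$ is solvable in polynomial time under AV.
\end{theorem}
\begin{proof}
AV scores are additive over the members of a committee. If $W$ loses in some completion, it therefore loses there to a committee obtained by exchanging one member. It suffices to compute $\adv(X)$ for these $k(m-k)$ committees.
\end{proof}

Under CC, single exchanges do not suffice. We instead maximize the advantage over all committees.

\begin{theorem}\label{thm:cc}
$\nc{1}$ is solvable in polynomial time under CC.
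\end{theorem}

We first rewrite the advantage as a coverage function. Let $F_v=\{x\in P_v:A_v(x)\cap W=\emptyset\}$ be the set of positions at which $W$ does not represent $v$. Define
\[H_v=\bigcup_{x\in F_v}A_v(x)\ \text{ if }F_v\ne\emptyset,\qquad H_v=\bigcup_{x\in P_v}A_v(x)\ \text{ if }F_v=\emptyset.\]
In the first case, $\adv_v(X)$ is $1$ if $X$ meets $H_v$, and $0$ otherwise. In the second case, these values are $0$ and $-1$. So if $n_0$ voters have $F_v=\emptyset$, then
\begin{equation}\label{eq:coverage}
\adv(X)=|\{v:X\cap H_v\ne\emptyset\}|-n_0.
\end{equation}

The sets $H_v$ need not be intervals, since a window may be too wide to fit between two members of $W$. The next lemma shows that this is the only obstruction. For $c\notin W$, let the \emph{height} $g(c)\in(0,\infty]$ be the length of the component of $\real\setminus W$ that contains $c$. For $c\in W$, let $g(c)=0$.

\begin{lemma}\label{lem:height}
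If $H_v\neq\emptyset$, there is a number $\tau_v$ such that
\[H_v=\{c\in C:\min H_v\le c\le\max H_v\text{ and }g(c)>\tau_v\}.\]
\end{lemma}
\begin{proof}
Let $P_v=[\ell,u]$ and $\rho=\rho_v$. If $F_v=\emptyset$, then $H_v=C\cap[\ell-\rho,u+\rho]$, and we take $\tau_v=-1$.

Otherwise, take $\tau_v=2\rho$. Every member of $H_v$ lies in a closed window of width $2\rho$ that avoids $W$, so its height exceeds $2\rho$. Conversely, let $\min H_v\le c\le\max H_v$ and $g(c)>2\rho$. There is $x\in\real$ such that $[x-\rho,x+\rho]$ contains $c$ and avoids $W$. If $x\in[\ell,u]$, then $c\in H_v$. If $x<\ell$, choose $x'\in F_v$ at which $v$ approves $\min H_v$. Then
\[x'-\rho\le\min H_v\le c\le x+\rho<x'+\rho,\]
so $c\in A_v(x')\subseteq H_v$. The case $x>u$ is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cc}]
Let the candidates be $c_1<\dots<c_m$. Let $V(a,b)$ be the set of voters with $\emptyset\ne H_v\subseteq\{c_a,\dots,c_b\}$. Let $\opt(a,b,t)$ be the largest number of voters in $V(a,b)$ whose sets $H_v$ can be met by at most $t$ candidates from $\{c_a,\dots,c_b\}$. This is $0$ if $a>b$ or $t=0$. Otherwise, we claim that
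\[\opt(a,b,t)=\max_{\substack{a\le i\le b\\ t'+t''=t-1}}\Bigl(|\{v\in V(a,b):c_i\in H_v\}|+\opt(a,i-1,t')+\opt(i+1,b,t'')\Bigr).\]
The three terms count disjoint sets of voters, which proves ``$\ge$''.

For ``$\le$'', take a nonempty optimal set $Y$, and let $c_i$ be a member of $Y$ of maximum height. Consider $v\in V(a,b)$ such that $H_v$ contains some $c\in Y$. If $H_v$ lies entirely on one side of $c_i$, then $v$ is counted in the subproblem for that side. Otherwise $\min H_v\le c_i\le\max H_v$ and $g(c_i)\ge g(c)>\tau_v$. Then $c_i\in H_v$ by Lemma~\ref{lem:height}, and $v$ is counted in the first term.

The table has $O(m^2k)$ entries, each computable in polynomial time. Adding candidates never decreases coverage. So by~\eqref{eq:coverage}, $W$ is necessary if and only if $\opt(1,m,k)\le n_0$.
\end{proof}

\section{Intractable Rules}

We now show that all remaining cases are hard. We begin with the part of the construction that is the same in every dimension.

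\subsection{Forcing All Exchanges at Once}

Fix a rule and a drop $s$ of it. Given nonempty, disjoint, ordered \emph{groups} of candidates $Z_1,\dots,Z_r$, we add further candidates and order all of them as follows:
\begin{equation}\label{eq:order}
z_0,\quad p_1,\dots,p_{s-1},\quad a_0,\ Z_1,\ a_1,\ Z_2,\ \dots,\ a_{r-1},\ Z_r,\ a_r,\quad p'_1,\dots,p'_{s-1}.
\end{equation}
Let $\Pi$ be the set of the $2s-2$ \emph{padding} candidates $p_i$ and $p'_i$. The committee in question is
\[W=\Pi\cup\{a_0,\dots,a_r\},\qquad\text{so that } k=r+2s-1.\]
A \emph{selection} is a tuple $\z=(z_1,\dots,z_r)\in Z_1\times\dots\times Z_r$. It defines the rival committee
\[X_\z=\Pi\cup\{z_0,z_1,\dots,z_r\}.\]
A placement of the candidates in $\real^d$ is \emph{admissible} if, for every nonempty set of candidates that are consecutive in~\eqref{eq:order}, we can compute in polynomial time a certain voter with this ballot. We assume an admissible placement for the rest of this subsection.

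During the construction, voters may have nonnegative rational multiplicities. At the end we multiply by a common denominator and make copies, which preserves the sign of every advantage.

We can add any \emph{linear term} $\varphi\colon C\to\mathbb{Q}$ to a profile. To do so, we add for each candidate $c$ a certain voter with ballot $\{c\}$ and multiplicity $\varphi(c)-\min\varphi$. Since $|X|=|W|$, this increases $\adv(X)$ by $\sum_{c\in X}\varphi(c)-\sum_{c\in W}\varphi(c)$. In particular, we can add to $\adv(X_\z)$ any function of a single $z_i$. Using $z_0$, we can also add any constant.

A profile is a \emph{test} for a condition on selections if $\adv(X_\z)=0$ whenever $\z$ satisfies the condition, and $\adv(X_\z)\le-1$ whenever it does not. Nothing is required for other committees. The next lemma takes care of them.

\begin{lemma}\label{lem:frame}
Suppose we are given tests for a family of conditions, whose multiplicities are integer multiples of $1/q$ for a positive integer $q$ and have sum $\nu$. In time polynomial in $q$, $\nu$ and the size of the given data, we can construct a profile without multiplicities in which $W$ is necessary if and only if no selection satisfies all the conditions.
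\end{lemma}
\begin{proof}
Let $\lambda=(\delta_s+\delta_{s+1})/2$ and $\gamma=(\delta_s-\delta_{s+1})/2$, so that $0<\gamma<1$. Consider a set $I$ of consecutive candidates with $|I\cap W|=s$. A \emph{guard} for $I$ consists of a certain voter with ballot $I$ and the linear term that is $-\lambda$ on $I$ and $0$ elsewhere. If $|X\cap I|=t$, the guard gives $X$ the advantage
\[w(t)-w(s)-\lambda(t-s).\]
We have $\delta_i\ge\lambda+\gamma$ for $i\le s$ and $\delta_i\le\lambda-\gamma$ for $i>s$. So this advantage is $0$ if $t=s$, and at most $-\gamma$ otherwise.

Now consider two sequences of \emph{cells}:
\begin{gather*}
\{p_1\},\ \dots,\ \{p_{s-1}\},\ \{a_0\}\cup Z_1,\ \dots,\ \{a_{r-1}\}\cup Z_r,\\
Z_1\cup\{a_1\},\ \dots,\ Z_r\cup\{a_r\},\ \{p'_1\},\ \dots,\ \{p'_{s-1}\}.
\end{gather*}
Every cell contains exactly one member of $W$. The \emph{frame} has a guard for each union of $s$ successive cells of either sequence, and a certain voter with ballot $\{p\}$ for each $p\in\Pi$. It gives advantage $0$ to $W$ and to every $X_\z$. We claim that it gives advantage at most $-\gamma$ to every other committee.

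Each part of the frame contributes $0$ or at most $-\gamma$. Suppose that all parts contribute $0$ for $X$. Then $\Pi\subseteq X$, and any $s$ successive cells contain exactly $s$ members of $X$. By induction from the padded end of each sequence, every cell contains exactly one member of $X$. There are two cases.
\begin{itemize}
\item If $a_0\in X$, then $X$ avoids $Z_1$, so it contains $a_1$, so it avoids $Z_2$, and so on. Thus $X=W$.
\item If $a_0\notin X$, then $X$ has one member in $Z_1$, so $a_1\notin X$, so $X$ has one member in $Z_2$, and so on. Together with $\Pi$ this gives $k-1$ members, and the last one must be $z_0$. Thus $X=X_\z$ for some selection $\z$.
\end{itemize}
This proves the claim.

The final profile consists of the tests, one certain voter with ballot $\{z_0\}$, and $\lceil k(\nu+1)/\gamma\rceil$ copies of the frame. A single voter gives advantage at most $w(k)\le k$. Hence only committees of the form $X_\z$ can have positive advantage. Moreover, $\adv(X_\z)$ is $1$ if $\z$ satisfies all the conditions, and at most $0$ otherwise. Since $\lambda$ and $\gamma$ are constants of the rule, clearing denominators yields polynomially many voters.
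\end{proof}

\subsection{The Case of a Single Dimension}

The following is our main result.

\begin{theorem}\label{thm:line}
Fix a concave Thiele rule other than AV and CC. Then $\nc{1}$ is coNP-complete. Under ETH, it cannot be solved in time $f(k)N^{o(k/\log k)}$, and if all weights are positive, it cannot be solved in time $f(k)N^{o(k)}$.
\end{theorem}

We give two reductions. The first uses wide windows that move only slightly. The second uses windows that contain few committee members but move far. Both place the candidates as follows.

Number the $h$ candidates of $Z_1\cup\dots\cup Z_r$ in the order~\eqref{eq:order}. The $t$-th of them, say $c$, gets the \emph{offset} $\sigma(c)=t+2ht^2$. All offsets lie strictly between $0$ and $B=2h^3+h+1$. For $t<t'$, the difference of the offsets is
\[(t'-t)+2h(t'-t)(t'+t).\]
Its residue modulo $2h$ determines $t'-t$, and then its value determines $t'+t$. Thus \emph{a positive difference of offsets determines the two candidates}.

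A placement on the line is \emph{regular} if the candidates lie at distinct integers in the order~\eqref{eq:order}, and each group $Z_i$ has a \emph{base} $b_i$ such that
\[c=b_i+\sigma(c)\ \text{ for all }c\in Z_i,\qquad a_{i-1}<b_i,\qquad b_i+2B<a_i.\]
Regular placements are admissible. We will only specify the numbers $a_i$ and $b_i$. The padding candidates and $z_0$ occupy the integers just before $a_0$ and just after $a_r$.

\subsubsection{Rules with Positive Weights}

A window of a given width can cover two chosen candidates only if they are close enough. Using all widths, we can test an arbitrary relation.

\begin{lemma}\label{lem:pair}
Consider a regular placement and indices $1\le i<j\le r$ with $\delta_{j-i+1}>0$. For every $R\subseteq Z_i\times Z_j$, there is a test for the condition $(z_i,z_j)\in R$. It consists of fewer than $B$ voters with multiplicities in $\{0,\,1/\delta_{j-i+1},\,2/\delta_{j-i+1}\}$ and an integer linear term of magnitude at most $B+1$.
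\end{lemma}
\begin{proof}
For $\theta\in\{1,\dots,B-1\}$, let $v_\theta$ be the voter whose window has width $b_j-b_i+\theta$ and whose left end ranges over $[b_i,b_i+B]$. The right end stays in $[b_j,b_j+2B]$. So the members of $W$ that she approves are always $a_i,\dots,a_{j-1}$, of which there are $j-i$. In $X_\z$, she always approves the $j-i-1$ members $z_{i+1},\dots,z_{j-1}$, and the only others she can approve are $z_i$ and $z_j$.

Let $\Delta=\sigma(z_j)-\sigma(z_i)\in\{1,\dots,B-1\}$. With the left end at $z_i$, she approves $z_i$, and she also approves $z_j$ if $\Delta\le\theta$. If $\Delta>\theta$, no window contains both. Therefore
\[\adv_{v_\theta}(X_\z)=\begin{cases}\delta_{j-i+1}&\text{if }\Delta\le\theta,\\ 0&\text{otherwise.}\end{cases}\]
Let $\chi(\theta)=1$ if $\theta=\sigma(c')-\sigma(c)$ for some $(c,c')\in R$, and let $\chi(\theta)=0$ otherwise. Then $\chi(B)=0$. Since differences determine pairs, $\chi(\Delta)=1$ if and only if $(z_i,z_j)\in R$. Give $v_\theta$ the multiplicity $(1+\chi(\theta)-\chi(\theta+1))/\delta_{j-i+1}$. The total advantage of $X_\z$ is
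\[\sum_{\theta=\Delta}^{B-1}\bigl(1+\chi(\theta)-\chi(\theta+1)\bigr)=B-\Delta+\chi(\Delta).\]
Adding $\sigma(z_j)-\sigma(z_i)-B-1$ by a linear term turns this into $\chi(\Delta)-1$.
\end{proof}

\begin{lemma}\label{lem:positive}
Fix a rule other than AV whose weights are all positive. Under ETH, $\nc{1}$ cannot be solved in time $f(k)N^{o(k)}$. If $\delta_2=\delta_3=\cdots$, the problem is also coNP-hard.
\end{lemma}
\begin{proof}
Let $s$ be a drop of the rule. Given a graph $G$ and a number $r$, let each of $Z_1,\dots,Z_r$ be a copy of the vertex set. Use the regular placement $a_i=10Bi$ and $b_i=a_{i-1}+2B$. For all $i<j$, use Lemma~\ref{lem:pair} to test that $z_i$ and $z_j$ are copies of distinct adjacent vertices. By Lemma~\ref{lem:frame}, we obtain a profile in which $W$ is necessary if and only if $G$ has no clique of size $r$.

We have $k=r+O(1)$. The reduction takes time $|G|^{O(1)}$ times a computable factor that depends only on $r$ and $\delta_2,\dots,\delta_r$. So the lower bound follows from Theorem~\ref{thm:eth}. If $\delta_2=\delta_3=\cdots$, then Lemma~\ref{lem:pair} only divides by the constant $\delta_2$, and the reduction takes polynomial time.
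\end{proof}

\subsubsection{Rules with a Drop after the Second Weight or Later}

If the weights vanish or decay quickly, Lemma~\ref{lem:pair} is unavailable or too costly for distant groups. We then connect two distant groups by a voter who can travel from one to the other. The difficulty is that she could gain just as much somewhere in between. We prevent this by giving each connection its own window width.

\begin{lemma}\label{lem:drop}
Fix a rule with a drop $s\ge2$. Then $\nc{1}$ is coNP-hard, and under ETH it cannot be solved in time $f(k)N^{o(k/\log k)}$.
\end{lemma}
\begin{proof}
We reduce from \textsc{Binary CSP} with constraints $K_1,\dots,K_E$. We may assume that each constraint allows at least one pair.

\emph{Groups and links.}
Let $r=8(s+1)E$. Each constraint, in order, gets a \emph{run} of $8(s+1)$ successive groups. Each group of the run is a copy of the set of pairs that the constraint allows. A \emph{port} is a multiple $i$ of $s+1$ with $0\le i<r$. It belongs to the run that contains $Z_{i+1},\dots,Z_{i+s}$. Thus every run has eight ports.

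For each variable $y$, list the constraints that contain $y$ in order. For every two successive constraints $K,K'$ of this list and each sign $\varepsilon\in\{+1,-1\}$, create a \emph{link}. Assign to it an unused port $i$ of the run of $K$ and an unused port $i'>i$ of the run of $K'$. A run takes part in at most eight links, so there are enough ports. Number the links $1,\dots,L$.

Consider the link $e$ with data $y,\varepsilon,i,i'$. For a candidate $c$ in one of its two runs, let $\pi_e(c)$ be $\varepsilon$ times the value that $c$ assigns to $y$. The link \emph{holds} for a selection $\z$ if
\[\pi_e(z_{i+1})\ge\pi_e(z_{i'+s}).\]
We order $Z_{i+1}$ and $Z_{i'+s}$ by nondecreasing $\pi_e$. No group is ordered twice, and the remaining groups are ordered arbitrarily. Two links of opposite signs force two runs to agree on a variable. Hence the CSP is satisfiable if and only if there is a selection that picks the same pair throughout each run and for which all links hold.

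\emph{Placement.}
For $0\le t\le r$, let $\kappa(t)=e$ if $t$ is a port of link $e$, and let $\kappa(t)=0$ otherwise. Put $U=10B(L+1)$ and
\[a_t=tU-10B\kappa(t),\qquad
b_t=\begin{cases}a_t-3B&\text{if }t\equiv s\pmod{s+1},\\ a_{t-1}+2B&\text{otherwise}\end{cases}\quad(t\ge1).\]
Since $a_t-a_{t-1}\ge10B$, this placement is regular. For all $t\ge 0$ and $j\ge1$ with $t+j\le r$,
\begin{equation}\label{eq:span}
a_{t+j}-a_t\le jU+10B\kappa(t).
\end{equation}
Equality holds if $t$ is a port and $j=s$, because $t+s$ is then not a port. Since $s\ge2$, a port $t$ has $b_{t+1}=a_t+2B$ and $b_{t+s}=a_{t+s}-3B$. So for every port $t$ and every selection,
\begin{equation}\label{eq:inner}
z_{t+s}-z_{t+1}>sU+10B\kappa(t)-6B.
\end{equation}

\emph{Tests.}
We have $\delta_2\ge\delta_s>0$. So Lemma~\ref{lem:pair} tests that successive groups of a run pick the same pair.

It remains to test a link $e$ with ports $i<i'$. The link holds if and only if, for every integer $\xi\in[-M,M]$, we have $\pi_e(z_{i+1})\ge\xi$ or $\pi_e(z_{i'+s})<\xi$. By the order within the two groups, each of these clauses has the form
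\begin{equation}\label{eq:clause}
\sigma(z_{i+1})\ge\alpha\quad\text{or}\quad\sigma(z_{i'+s})\le\beta
\end{equation}
with integers $\alpha,\beta\in[0,B]$. For this clause, create a voter $v$ whose window has width
\[D=sU+10Be-4B\]
and whose left end ranges over $[\,b_{i+1}+\alpha,\ b_{i'+s}+\beta-D\,]$. Her leftmost and rightmost windows are
\begin{equation}\label{eq:extreme}
[\,a_i+2B+\alpha,\ a_{i+s}-2B+\alpha\,]\quad\text{and}\quad[\,a_{i'}+B+\beta,\ a_{i'+s}-3B+\beta\,].
\end{equation}
We claim that $\adv_v(X_\z)=\delta_s$ if~\eqref{eq:clause} holds, and $\adv_v(X_\z)\le\delta_{s+1}$ otherwise.

All windows of $v$ lie strictly between $a_0$ and $a_r$, where the members of $W$ and $X_\z$ alternate. A window can give a positive score difference only if it contains more members of $X_\z$ than of $W$. In that case, for some $t\ge0$ and $j\ge1$, it contains $z_{t+1},\dots,z_{t+j}$ and lies strictly between $a_t$ and $a_{t+j}$. Its score difference is then $w(j)-w(j-1)=\delta_j$, and
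\begin{equation}\label{eq:fit}
z_{t+j}-z_{t+1}\le D<a_{t+j}-a_t.
\end{equation}
We distinguish three cases.
\begin{itemize}
\item The case $j<s$ is impossible, since~\eqref{eq:span} then gives $a_{t+j}-a_t<sU<D$.
\item If $j>s$, the score difference is at most $\delta_{s+1}$.
\item Let $j=s$. By~\eqref{eq:span}, the right inequality of~\eqref{eq:fit} gives $\kappa(t)\ge e$, so $t$ is a port. By~\eqref{eq:inner}, the left inequality gives $\kappa(t)\le e$. Hence $t\in\{i,i'\}$. If $t=i$, the window contains $z_{i+1}$, so $z_{i+1}\ge b_{i+1}+\alpha$. If $t=i'$, it contains $z_{i'+s}$, so $z_{i'+s}\le b_{i'+s}+\beta$. In both cases~\eqref{eq:clause} holds.
\end{itemize}
Conversely, if the first alternative of~\eqref{eq:clause} holds, then the first window in~\eqref{eq:extreme} contains $z_{i+1},\dots,z_{i+s}$ and lies strictly between $a_i$ and $a_{i+s}$. It therefore gives the difference $\delta_s$. If the second alternative holds, the same is true of the second window, with $i'$ in place of $i$. This proves the claim.

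Giving $v$ the multiplicity $1/(\delta_s-\delta_{s+1})$ and adding the constant $-\delta_s/(\delta_s-\delta_{s+1})$ yields a test for~\eqref{eq:clause}.

\emph{Size.}
There are polynomially many tests. Their multiplicities are polynomially bounded and have a common denominator that depends only on the rule. By Lemma~\ref{lem:frame}, we obtain in polynomial time a profile in which $W$ is necessary if and only if the CSP is unsatisfiable. This proves coNP-hardness. Since $k=O(E)$, the lower bound follows from Theorem~\ref{thm:eth}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:line}]
If the rule has a drop $s\ge2$, apply Lemma~\ref{lem:drop}. Otherwise $\delta_2=\delta_3=\cdots$, and this value lies strictly between $0$ and $1$ because the rule is neither CC nor AV. Lemma~\ref{lem:positive} covers this case. It also gives the stronger bound whenever all weights are positive.
\end{proof}

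\subsection{The Case of Multiple Dimensions}

In the plane, a voter can travel between two candidates without passing any others. This makes CC hard as well, and it removes the logarithmic factor.

\begin{theorem}\label{thm:plane}
Fix $d\ge2$ and a concave Thiele rule other than AV. Then $\nc{d}$ is coNP-complete, and under ETH it cannot be solved in time $f(k)N^{o(k)}$.
\end{theorem}
\begin{proof}
It suffices to treat $d=2$, since further coordinates can be set to zero. Given a graph $G$ and a number $t$, take $r=2t$ groups, each a copy of the vertex set.

We place the candidates counterclockwise on the unit circle in the order~\eqref{eq:order}. The $i$-th candidate gets the point
\[\pm\Bigl(\frac{1-\xi^2}{1+\xi^2},\ \frac{2\xi}{1+\xi^2}\Bigr),\qquad \xi=\frac{i}{m+1},\]
with sign $+$ up to and including $a_t$, and sign $-$ afterwards. So $Z_1,\dots,Z_t$ lie in the open upper right quadrant, and $Z_{t+1},\dots,Z_{2t}$ lie in the open lower left quadrant. Any two candidates differ in both coordinates. Let $\rho$ be a third of the smallest such difference.

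The placement is admissible. A single candidate is the ballot of a certain voter at its position with radius $\rho$. A larger set $I$ of consecutive candidates is the intersection of $C$ with a closed halfplane $\{x:\langle x,y\rangle\ge\theta\}$ whose boundary passes through the first and last members of $I$. For every candidate $c$ we have $\|c-y\|^2=1+\|y\|^2-2\langle c,y\rangle$. So the members of $I$ are strictly closer to $y$ than all other candidates, and a rational radius with polynomially many bits separates them.

Let $c\in Z_i$ and $c'\in Z_j$ with $i\le t<j$. Consider the voter of radius $\rho$ whose box has upper right corner $c$ and lower left corner $c'$. Every other candidate of the upper right quadrant exceeds $c$ by more than $\rho$ in one coordinate, so she never approves it. The symmetric statement holds for the lower left quadrant. Her possible ballots are therefore $\emptyset$, $\{c\}$ and $\{c'\}$. She gives $X_\z$ advantage $1$ if $z_i=c$ or $z_j=c'$, and $0$ otherwise. Adding the linear term that is $-1$ on $c$ and $c'$ yields a test for the condition $(z_i,z_j)\ne(c,c')$.

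With these tests, we require that $z_i$ and $z_{t+i}$ are copies of the same vertex for all $i\le t$, and that $z_i$ and $z_{t+j}$ are copies of distinct adjacent vertices for all distinct $i,j\le t$. Such a selection exists if and only if $G$ has a clique of size $t$. Lemma~\ref{lem:frame} completes a polynomial-time reduction with $k=2t+O(1)$, and Theorem~\ref{thm:eth} gives the lower bound.
\end{proof}

\section{Conclusions}

We determined for which concave Thiele rules the necessary-committee algorithm of Imber et al.\ can be made polynomial in the committee size. Unless $\mathrm{P}=\mathrm{NP}$, these are AV in every fixed dimension and CC on the line. On the line, the hardness of the other rules is caused by the uncertainty, since every single completion can be evaluated efficiently.

Three questions remain. First, for rules other than CC with finitely many positive weights, our exponent on the line is a logarithmic factor below that of exhaustive search. This factor comes from the bound for \textsc{Binary CSP}. Second, our reductions use many different radii, and the classification may change when all voters share one radius. Third, Lemma~\ref{lem:frame} relies on concavity, so Thiele rules whose weights are not nonincreasing are not covered.

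\end{document}
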